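# The Average Number of Sweeps per Eigenvalue in the Shifted QR Algorithm Started at a Spectral Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted QR algorithm is the many-vector relative of the Rayleigh quotient iteration, and on symmetric matrices it is observed to need about two sweeps per eigenvalue or fewer. Cubic convergence does not explain this, since it predicts a count that grows with the required accuracy. We find the exact limit of the average count as the order $n$ grows, at tolerance $n^{-\alpha}$. The result concerns Wilkinson's shift in exact arithmetic, with deflation at the corner only and at least one sweep per deflation. It assumes regularly spaced eigenvalues and regular spectral weights, and $o(n)$ preliminary fixed-shift sweeps that start the process at an end of the spectrum. The limit solves a scalar equation involving the law of two consecutive eigenvalue gaps. For the second-difference matrix it equals $(\alpha+4)/5$ when $4<\alpha\le6$, and $2$ when $6\le\alpha\le18$. For the Gaussian unitary ensemble and $\alpha>4$, it is a finite constant determined by the sine process.

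## 1 Introduction

Douglas [1] showed that the kurtosis-based FastICA algorithm [2], applied to two sources of equal kurtosis, has the dynamics of the Rayleigh quotient iteration (RQI). In both procedures the inter-channel interference obeys

$$ICI_t=(ICI_0)^{3^t}. \tag{1}$$

The average behavior is therefore decided by the distribution of $ICI_0$, which [1] takes as given. When all components are extracted in turn, and each extraction begins where the last one ended, the algorithm generates this distribution itself. We determine the resulting cost for the most widely used procedure of this kind, the symmetric QR algorithm with Wilkinson's shift.

By (1), an extraction that starts from constant interference needs about $\log_3\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$. Yet the reported averages for QR lie between about 1.3 and 2 sweeps per eigenvalue [3,4], and the usual operation counts rest on these observations. The informal explanation is that sweeps aimed at one eigenvalue also help the later ones [4].

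The published theory is far from these figures. Wilkinson [5] proved global convergence. The linear rate proved in [6] gives $O(\log(1/\varepsilon))$ sweeps per eigenvalue. The local order of convergence is studied in [7], and [8] gives logarithmic bounds for other shift strategies on nonsymmetric matrices. For random matrices, deflation times were measured in [9], and [10] proves a limit law for the halting time of unshifted QR at an extreme eigenvalue. We know of no published limit theorem for the cost of a complete run with Wilkinson's shift.

We take $\varepsilon=n^{-\alpha}$ and study the version of the algorithm specified in Section 2, which is started at a spectral edge and deflates only at the corner. Under the regularity assumptions of Section 3, we prove that

- the average number of sweeps per eigenvalue converges to a finite constant, in place of the $O(\log n)$ bound from [6] or the $\log\log n$ suggested by (1), and
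- this constant is given by a balance equation, which we solve for locally equispaced spectra and which also applies to the Gaussian unitary ensemble (GUE).

## 2 The Shifted QR Algorithm in Spectral Coordinates

We use the QL form, which is QR with the indices reversed [3]. Let $T$ be symmetric tridiagonal, with diagonal entries $a_j$ and off-diagonal entries $b_j>0$. A *sweep* with shift $\sigma$ is

$$T-\sigma I=\mathbf{QL},\qquad T'=\mathbf{LQ}+\sigma I, \tag{2}$$

where $\mathbf Q$ is orthogonal and $\mathbf L$ is lower triangular. The choice $\sigma=a_1$ performs RQI on the first basis vector $e_1$. *Wilkinson's shift* is the eigenvalue of the leading $2\times2$ block that is closer to $a_1$, with ties broken arbitrarily.

Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues. The *weight* $w_j$ is the squared first component of the $j$th unit eigenvector, so a ratio of weights plays the role of the interference. It is standard [3] that

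$$a_1=\sum_j w_j\lambda_j,\qquad b_1^2=\sum_j w_j(\lambda_j-a_1)^2,\qquad w_j'=\frac{\rho^2w_j}{(\lambda_j-\sigma)^2}, \tag{3}$$

where $\rho=1/\|(T-\sigma I)^{-1}e_1\|$. If $\sigma$ is an eigenvalue, then $\rho=b_1'=0$ and $a_1'=\sigma$.

The procedure that we analyze, in exact arithmetic, has two parts.

1. Perform $M=\lceil n/\log n\rceil$ *preliminary sweeps* with a fixed shift $\sigma_0$ just below the spectrum.
2. Perform sweeps with Wilkinson's shift, testing after each one whether $b_1\le\varepsilon$. When the test succeeds, output $a_1$ and delete the first row and column. This completes one *stage*. Repeat until the order is one.

Let $k_j\ge1$ be the number of sweeps in stage $j$, and let $N=M+\sum_j k_j$.

## 3 A Balance Equation for the Number of Sweeps

Put

$$\ell=\log n,\qquad L=\ell^{1/20},\qquad \varphi=e^L,\qquad B=\lceil\varphi^3\rceil,$$

and let $\mathcal I$ be the set of indices in $[n/\ell^6,\ n-n/\ell^6]$. Fix constants $K$, $\alpha$ and $\beta$ with $1\le\beta<\alpha/2$. We consider a sequence of matrices of order $n\to\infty$, with $\|T\|\le K$ and initial weights $w_j^0$, under the following assumptions.

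**(A1)** There are a fixed $\gamma\in C[0,1]\cap C^2(0,1)$ and $\theta>-1$ such that

$$\frac1K\le\frac{\gamma'(t)}{(t(1-t))^\theta}\le K,\qquad |\gamma''(t)|\le\frac{K\gamma'(t)}{t(1-t)},\qquad |\lambda_j-\gamma(j/n)|\le\frac{\varphi}{n}\quad(j\in\mathcal I).$$

Define the local spacing $h_j=\gamma'(j/n)/n$ and the normalized gap $s_j=(\lambda_{j+1}-\lambda_j)/h_j$.

**(A2)** All eigenvalue gaps are at least $n^{-\beta}$, and all $w_j^0$ are at least $n^{-K}$.

**(A3)** Over every set of $B$ consecutive indices in $\mathcal I$, the mean of

$$\min(s_j^{-1/2},\ell^2)+|\log(w_{j+1}^0/w_j^0)|$$

is at most $K$. Uniformly over these sets, the empirical law of $(s_j,s_{j+1})$ converges weakly to a probability measure $\nu$ on $(0,\infty)^2$.

Before stating the theorem, we describe informally where its constant comes from. The last shift of a stage has almost no lasting effect on the other weights, because deflation cancels it. Every other shift remains in (3). Suppose that the eigenvalues emerge from left to right, at a cost of $1+x$ sweeps each. The remaining shifts then tilt the logarithm of the weights by about $2x\sum_d 1/d\approx2x\log n$ per local spacing.

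A new stage thus starts with interferences $n^{-2u}$ and $n^{-2v}$ from the next two eigenvalues, where $u=xs$, $v=x(s+s')$, and $s,s'$ are the next two gaps. A Wilkinson sweep maps $(u,v)$ to $(u+2v,3v)$, and the second coordinate is the law (1). Since $b_1\approx n^{-1-u}$, the length of the stage and its mean are

$$\kappa(s,s';x)=\min\bigl\{k\ge1:\ x\,[3^k(s+s')-s']\ge\alpha-1\bigr\},\qquad \Phi(x)=\int\kappa\,d\nu. \tag{4}$$

The assumed cost $1+x$ should equal the resulting cost $\Phi(x)$. To allow for jumps of $\Phi$, define

$$\Lambda_*=\inf\{x>0:\ \Phi(x)\le1+x\}. \tag{5}$$

The function $\Phi$ is nonincreasing, and

$$\log_3\frac{\alpha-1}{x(s+s')}\le\kappa(s,s';x)\le1+\log_3^+\frac{\alpha-1}{xs}. \tag{6}$$

Since (A3) gives $\int s^{-1/2}d\nu\le K$, it follows that $0<\Lambda_*<\infty$. The next theorem is proved in the Appendix.

**Theorem 1.** *Assume (A1)–(A3), and let $\gamma(0)-1/\varphi\le\sigma_0<\lambda_1$. Then the procedure of Section 2 with $\varepsilon=n^{-\alpha}$ satisfies*

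$$\lim_{n\to\infty}\frac Nn=1+\Lambda_*. \tag{7}$$

The limit depends on neither the eigenvalue density nor the initial weights. The preliminary sweeps do not affect it either, since their tilt is $o(1)$ per spacing in the middle of the spectrum. They only start a process that then regulates itself: long stages steepen the tilt, and a steeper tilt shortens the later stages. The order in which the eigenvalues emerge is a consequence of the proof, not an assumption.

## 4 Equispaced and Random Spectra

For a dense Hermitian matrix, let $T$ be the tridiagonal form obtained by a unitary reduction that fixes $e_1$. Define

$$c(\alpha)=\min_{k\ge1}\ \max\Bigl\{k,\ 1+\frac{\alpha-1}{2\cdot3^k-1}\Bigr\}. \tag{8}$$

**Theorem 2.** *Apply the procedure of Section 2 with $\varepsilon=n^{-\alpha}$.*

*(a) Let $T$ be the second-difference matrix, with $a_j=2$ and $b_j=1$. If $\sigma_0=0$ and $\alpha>4$, then $N/n\to c(\alpha)$.*

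*(b) Let the matrix have eigenvalues $j/n$ and Haar-distributed real eigenvectors. If $\sigma_0=0$ and $\alpha>2$, then $N/n\to c(\alpha)$ in probability.*

*(c) Let the matrix be drawn from the GUE, scaled to have limiting spectrum $[-2,2]$. If $\sigma_0=-2-1/\varphi$ and $\alpha>4$, then (7) holds in probability, with $\nu$ the law of two consecutive gaps of the sine process.*

The first pieces of (8) are as follows.

| Range of $\alpha$ | Sweeps per eigenvalue |
|---|---|
| up to $6$ | $(\alpha+4)/5$ |
| $6$ to $18$ | $2$ |
| $18$ to $35$ | $(\alpha+16)/17$ |
| $35$ to $107$ | $3$ |

For $n=1000$ and $\varepsilon=10^{-16}$ one has $\alpha=16/3$, and $c(\alpha)\approx1.87$. This is close to the reported averages. The comparison is only indicative, because the theorems give no error bound at a fixed $n$.

## 5 Conclusions

For the edge-started algorithm and the matrices considered here, a bounded average number of sweeps per eigenvalue suffices at polynomial accuracy. The exact average balances the cubic law (1) against the initial interference left by the earlier stages.

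We have not proved the corresponding statement without the preliminary sweeps, or for implementations that split at interior entries or deflate without sweeping. We have also not verified (A3) for the Gaussian orthogonal ensemble.

## Appendix

Constants may depend on the fixed parameters, and all $o(1)$ terms are uniform in the indices. By (A1), $h_j=n^{-1}\ell^{O(1)}$ on $\mathcal I$. For $i,j\in\mathcal I$ with $|i-j|\le2n/\varphi$,

$$h_j=(1+o(1))h_i,\qquad\text{and}\qquad \lambda_i-\lambda_j=(1+o(1))(i-j)h_i\quad\text{if }|i-j|\ge\varphi^2. \tag{9}$$

We also use the discrete Hardy–Littlewood maximal inequality. For nonnegative $y_j$, at most $2\sum y_j/Y$ indices belong to an interval on which the mean of $y_j$ exceeds $Y$.

Lemmas 1–3 concern single stages. Lemmas 4 and 5 show that the algorithm moves through the spectrum in blocks and give the cost of a block.

**Lemma 1.** *Every stage has $O(\ell)$ sweeps, and its last shift is within $O(\sqrt\varepsilon)$ of its output. If it starts with $b_1\le b$ and deflates an eigenvalue at distance at least $g$ from the others, it has $O(\log^+(b/g)+\log\ell)$ sweeps.*

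*Proof.* For Wilkinson's shift, [6] gives

$$|\sigma-a_1|\le b_1,\qquad \rho^2\le\min(2b_1^2,\ b_1b_2/\sqrt2).$$

By (3), $\rho^2=b_1'^2+(a_1'-\sigma)^2$. The product $b_1'b_2'$ is the minimum of $\|f(T')e_1\|$ over monic quadratics $f$. Taking $f(\lambda)=(\lambda-\sigma)(\lambda-a_1)$ gives $b_1'b_2'\le\rho b_1$.

Hence $\rho^2b_1$ decreases by a factor of at least $\sqrt2$ per sweep. Since $\rho^3\le\sqrt2\rho^2b_1$ and $b_1'\le\rho$, any $t$ consecutive sweeps multiply $b_1$ by at most $2\cdot2^{-t/6}$. This proves the bound $O(\ell)$. It also shows that $a_1$ and $\sigma$ are always within $O(b_1)$ of the eigenvalue $\lambda$ that the stage deflates.

After $O(1+\log^+(b/g))$ sweeps, $b_1/g$ is below a small constant. The weights away from $\lambda$ then total at most $4b_1^2/g^2$, and

$$b_1'^2\le\rho^2\sum_{\lambda_j\ne\lambda}w_j\frac{(\lambda_j-\lambda)^2}{(\lambda_j-\sigma)^2}\le\frac{32\,b_1^4}{g^2}.$$

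So $O(\log\ell)$ further sweeps suffice.

Finally, suppose $\rho>0$. In the new basis the old first vector is $\pm((a_1'-\sigma)e_1+b_1'e_2)/\rho$. Applying $T'-a_1'I$ to it gives $b_1\le b_1'+2Kb_1'/\rho$. If $b_1'\le\varepsilon$, then $\rho\le\sqrt2b_1$ yields $(a_1'-\sigma)^2\le\rho^2=O(\varepsilon)$. ∎

Each deflation moves the remaining eigenvalues by at most $\varepsilon$. Their total drift is at most $n\varepsilon=o(n^{-\beta})$, so they keep their labels. Call a shift *stored* if it is preliminary or is not the last shift of its stage.

**Lemma 2.** *Before any Wilkinson sweep, any two remaining eigenvalues satisfy*

$$\frac{w_r}{w_j}=(1+o(1))\,\frac{w_r^0}{w_j^0}\prod_{\sigma\ \mathrm{stored\ so\ far}}\Bigl(\frac{\lambda_j-\sigma}{\lambda_r-\sigma}\Bigr)^2, \tag{10}$$

*where each factor uses the eigenvalues at the time of its sweep.*

*Proof.* Consider a deflation with corner entries $a$ and $0<b\le\varepsilon$. Let $\widehat T$ be the remaining matrix, and put $g=n^{-\beta}/4$. Let $\psi$ be a unit eigenvector for an eigenvalue $\lambda$ that remains, and let $\widehat\psi$ omit its first entry. Then

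$$\psi_1=\frac{b\psi_2}{\lambda-a},\qquad \|(\widehat T-\lambda I)\widehat\psi\|=b|\psi_1|.$$

The component of $\widehat\psi$ orthogonal to the corresponding eigenvector of $\widehat T$ therefore has norm at most $(b/g)^2|\psi_2|$. The new weight is

$$(1+O(\varepsilon^2/g^2))\,\psi_2^2=(1+O(\varepsilon^2/g^2))\,\psi_1^2(\lambda-a)^2/b^2.$$

By Lemma 1, the factor $(\lambda-a)^2$ cancels the factor $(\lambda-\sigma)^{-2}$ from the last sweep, with relative error $O(\sqrt\varepsilon/|\lambda-a|)$. The outputs are separated by at least $g$, so all the errors sum to $O(n\varepsilon^2/g^2+\ell\sqrt\varepsilon/g)=o(1)$. The case $b=0$ follows by continuity. ∎

The drift changes each distance of at least $n^{-\beta}/4$ by a factor $1+o(1)$. Every estimate below allows for such factors, so we do not display the drift. Note that a shift to the left of $\lambda_j<\lambda_r$ contributes a factor of at most one to (10).

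**Lemma 3.** *Suppose that $(z-g/2,z+g/2)$ contains no remaining eigenvalue, and that some remaining $\lambda_j<z$ satisfies*

$$\sum_{\lambda_r>z}\frac{w_r}{w_j}\Bigl(\frac{\lambda_r-\lambda_j}{g}\Bigr)^3<\frac1{20}. \tag{11}$$

*Then Wilkinson's shift is less than $z$.*

*Proof.* Suppose $\sigma\ge z$. Let $\sigma'$ be the other eigenvalue of the leading block, and put $D=\sum w_r(\lambda_r-\sigma')^2$. Since $\sigma$ is at least as close to $a_1$ as $\sigma'$ is,

$$D\ge\sum w_r(\lambda_r-\sigma)^2\ge w_jg^2/4.$$

Also $D\ge w_j(\lambda_j-\sigma')^2$. The Rayleigh quotient of $(T-\sigma'I)e_1$ is $\sigma$. With $d_r=\lambda_r-\lambda_j$, this gives

$$\frac g2\le\sigma-\Bigl(z-\frac g2\Bigr)\le\frac1D\sum_{\lambda_r>z}w_rd_r\bigl(2d_r^2+2(\lambda_j-\sigma')^2\bigr)\le\sum_{\lambda_r>z}\frac{w_r}{w_j}\Bigl(\frac{8d_r^3}{g^2}+2d_r\Bigr).$$

As $d_r\ge g$, this contradicts (11). ∎

Let $z_p=(\lambda_p+\lambda_{p+1})/2$. Call $p$ a *cut* if all shifts are less than $z_p$ for as long as any of $\lambda_1,\dots,\lambda_p$ remains. By Lemma 1, the first $p$ stages then deflate exactly these eigenvalues.

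To prove that $p$ is a cut, we apply Lemma 3 inductively with $z=z_p$ and $g=(\lambda_{p+1}-\lambda_p)/2$. In checking (11), we may thus assume that all earlier shifts are less than $z_p$.

By (A1) and the choice of $\sigma_0$,

$$\lambda_i-\sigma_0=O(ih_i)\qquad(i\in\mathcal I,\ i\le n/2). \tag{12}$$

**Lemma 4.** *With $i_0=\lceil n/\ell^5\rceil$, there is a cut in $(2i_0,3i_0)$.*

*Proof.* By Lemma 1, $O(\ell i_0)$ Wilkinson shifts occur before the first one that exceeds $\lambda_{3i_0}$. For $i_0<j\le4i_0$, let $y_j$ be the number of them in $(\lambda_j,\lambda_{j+1}]$, plus $\ell\min(s_j^{-1/2},\ell^2)$. Then $\sum y_j=O(\ell i_0)$. By the maximal inequality, some $p\in(2i_0,3i_0)$ has mean $O(\ell)$ on every interval containing it.

Let $i_0<j\le p<r\le4i_0$ and $t=r-j$. At least half of the $t$ intervening normalized gaps exceed a positive constant, so $\lambda_r-\lambda_j\ge c\,t\,h_{i_0}$. By (12), the preliminary shifts contribute at most $\exp(-c'Mt/i_0)\le\exp(-c''\ell^4t)$ to (10).

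Only shifts in $(\lambda_j,z_p)$ can contribute factors greater than one. There are $O(\ell t)$ of them, and each factor is $n^{O(1)}$. Thus

$$\log(w_r/w_j)\le O(\ell^2t)-c''\ell^4t.$$

If $j\le i_0$ or $r>4i_0$, the same bound holds with $i_0$ in place of $t$. This follows from the monotonicity of the preliminary factor and the bound on the total number of shifts. The sum in (11) is therefore $o(1)$. ∎

At a cut $i$, call a shift stored during or before the first $i$ stages *far* if $\sigma\le\lambda_i-B^2h_i$. Define the tilt

$$\Lambda_i=\frac{h_i}{\ell}\sum_{\sigma\ \mathrm{far}}\frac1{\lambda_i-\sigma}. \tag{13}$$

By (6), $\Phi(x)=O(\log(1/x))$ as $x\to0$. We can therefore fix $\delta>0$ so small that, with $R=\Phi(\delta/3)+1$,

$$\delta<\min\{\Lambda_*/5,\ \Lambda_*^2/(9R)\}. \tag{14}$$

**Lemma 5.** *Fix $\eta\in(0,\Lambda_*)$. Let $i\in[i_0,n-i_0]$ be a cut with $\Lambda_i\ge\delta$. There is a cut $i'\le i+B$ with $i'-i=(1-o(1))B$. Call $(i,i']$ a block, and let $\bar k$ be the mean of $k_j$ over it. Then:*

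*(a) $\bar k\le R$.*

*(b) If $\Lambda_i\ge\Lambda_*+\eta$, then $\bar k\le1+\Lambda_*+o(1)$.*

*(c) If $\Lambda_i\le\Lambda_*-\eta$ and earlier blocks cover $(i-2B^2,i]$, then $\bar k\ge1+\Lambda_*-o(1)$.*

*Proof.* Write $h=h_i$ and $\Lambda=\Lambda_i$. For $i<j<r\le i+3B$, put $\Delta=(\lambda_r-\lambda_j)/h$. The far shifts contribute to (10) the factor

$$n^{-(2+o(1))\Lambda\Delta}. \tag{15}$$

*Step 1: a crude count.* Let $P$ be the multiset of shifts used after stage $i$ and before the first one that exceeds $\lambda_{i+B}$. At most $B$ stages finish in this period.

Throughout the period, (10) and (15) give $w_r/w_{i+2B}\le n^{-\delta B}$ for $r>i+3B$. Hence $b_1\le4Bh$. By Lemma 1, a stage costs $O(L)$ if the two normalized gaps next to its eigenvalue are at least $\ell^{-4}$. By (A3), only $O(B/\ell^2)$ stages fail this condition, and each costs $O(\ell)$. In particular, $|P|=O(BL)$.

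*Step 2: most indices are cuts.* For $i<j\le i+3B$, set

$$y_j=\#\bigl(P\cap(\lambda_j,\lambda_{j+1}]\bigr)+\min(s_j^{-1/2},\ell^2)+|\log(w_{j+1}^0/w_j^0)|.$$

Call $p\in(i,i+B)$ *good* if the mean of $y_j$ is at most $L^4$ on every interval containing $p$. By the maximal inequality, all but $O(B/L^3)$ of these indices are good.

Let $p$ be good, let $i<j\le p<r\le i+3B$, and put $t=r-j$. Then $s_p\ge L^{-8}$. At least half of the intervening gaps have $s^{-1/2}\le2L^4$, so $\Delta\ge t/(9L^8)$.

Suppose that all shifts so far are less than $z_p$. At most $L^4t$ of them lie to the right of $\lambda_j$, and each contributes at most $e^{O(L)}$ to (10). The initial weights contribute at most $\exp(L^4t)$. The logarithm of these factors together is at most $O(L^{13}\Delta)=o(\Lambda\ell\Delta)$. Therefore

$$w_r/w_j\le n^{-(2-o(1))\Lambda\Delta}. \tag{16}$$

For $r>i+3B$ we have $w_r\le2n^Kw_{i+3B}$, and so

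$$w_r/w_j\le n^{-\Lambda B}. \tag{17}$$

The sum in (11) is at most $e^{O(L)-\delta\ell/L^8}+n^{O(1)-\delta B}=o(1)$. Thus every good index is a cut. Let $i'$ be the last one.

Call $p\ge i+B/L^3$ *regular* if $p-1$, $p$ and $p+1$ are good. By Step 1, the other stages of the block cost $O(B/L^2+B/\ell)=o(B)$ in total.

*Step 3: the start of a regular stage.* Stage $p$ begins with exactly $\lambda_p,\dots,\lambda_n$ remaining. Put

$$u=\Lambda s_p,\qquad v=\Lambda(s_p+s_{p+1}),\qquad d_r=(\lambda_r-\lambda_p)/h.$$

Factors $e^{O(L)}$ are $n^{o(u)}$, since $u\ge\delta L^{-8}$. Also $v=O(\Lambda\varphi^2)$ by (9). Thus (16) and (17) give

$$\frac{w_{p+1}}{w_p}\le n^{-(2-o(1))u},\qquad \sum_{r\ge p+2}\frac{w_r}{w_p}(1+d_r)^3\le n^{-(2-o(1))v}. \tag{18}$$

Under the covering hypothesis of (c), we also have

$$\frac{w_{p+1}}{w_p}\ge n^{-(2+o(1))u},\qquad \frac{w_{p+2}}{w_p}\ge n^{-(2+o(1))v}. \tag{19}$$

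To see this, note that all stored shifts lie to the left of $z_{p-1}$. Each contributes at least $\exp(-2hd_r/(\lambda_p-\sigma))$ to $w_r/w_p$. It therefore suffices to show that $\sum h/(\lambda_p-\sigma)=o(\ell)$, where the sum is over the stored shifts that are not far.

For $p-t>i$, at most $L^4t$ shifts lie in $(\lambda_{p-t},\lambda_p]$. Those in the $t$th gap to the left of $\lambda_p$ are at distance at least $c\,t\,h/L^8$ from it. Summation by parts bounds their contribution by $O(L^{12}\log B)=O(L^{13})$.

The other shifts are at distance at least $Bh/(2L^3)$. The current block contains $O(BL)$ of them, and each earlier block contains $O(B)$, by (a). They contribute $O(L^4)$. This proves (19).

*Step 4: the length of a regular stage.* By interlacing, the larger eigenvalue of the leading block is at least $\lambda_{p+1}$. Since $p$ is a cut, the shift is the smaller one. It therefore minimizes the Rayleigh quotient of $f(T)e_1$ over nonzero polynomials $f$ of degree at most one.

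The choice $f(\lambda)=\lambda-\lambda_{p+1}$, together with (18), gives

$$0\le(\sigma-\lambda_p)/h\le n^{-(2-o(1))v}.$$

For a lower bound, normalize $f$ by $\sum w_rf(\lambda_r)^2=1$. If $w_pf(\lambda_p)^2<1/2$, the quotient exceeds $\lambda_p$ by at least half the next gap. Otherwise, linear extrapolation shows that $|f(\lambda_{p+1})|$ or $|f(\lambda_{p+2})|$ is at least $e^{-O(L)}|f(\lambda_p)|$. Since $u\le v$, in both cases (19) implies

$$(\sigma-\lambda_p)/h\ge n^{-(2+o(1))v}.$$

The sweep multiplies $w_r/w_p$ by $(\sigma-\lambda_p)^2/(\lambda_r-\sigma)^2$. So (18), and (19) when it holds, persist with $(u,v)$ replaced by $(u+2v,3v)$. The $k$th sweep adds a relative error $O(3^{-k}L^9/\ell)$ to the exponents, and these errors sum to $o(1)$. After $k$ sweeps, the first exponent is

$$u_k=\Lambda\,[3^k(s_p+s_{p+1})-s_{p+1}].$$

Now $h=n^{-1+o(1)}$, and (3) gives

$$w_pw_{p+1}d_{p+1}^2\le b_1^2/h^2\le\sum_r w_rd_r^2.$$

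Comparing $b_1$ with $n^{-\alpha}$, we obtain

$$\kappa\bigl(s_p,s_{p+1};(1+o(1))\Lambda\bigr)\le k_p\le\kappa\bigl(s_p,s_{p+1};(1-o(1))\Lambda\bigr), \tag{20}$$

where the lower bound is asserted only when (19) holds.

*Step 5: averaging.* For fixed $x<x'$, there is a continuous function of $(s,s')$ between $\kappa(\cdot\,;x')$ and $\kappa(\cdot\,;x)$, namely the average of $\kappa(\cdot\,;y)$ over $y\in[x,x']$. Good indices satisfy $s_p^{-1/2}<\ell^2$, so (6) and (A3) give uniform integrability over the regular stages.

We may thus average (20) using (A3). The three cases give, respectively,

$$\bar k\le\Phi(\delta/3)+o(1),\qquad \bar k\le\Phi(\Lambda_*+\eta/3)+o(1),\qquad \bar k\ge\Phi(\Lambda_*-\eta/3)-o(1).$$

By (5) and monotonicity, $\Phi\le1+\Lambda_*$ to the right of $\Lambda_*$, and $\Phi\ge1+\Lambda_*$ to its left. ∎

*Proof of Theorem 1.* Starting from the cut of Lemma 4, apply Lemma 5 repeatedly, and call the resulting cuts *boundaries*. Stage $j$ stores $q_j=k_j-1$ shifts, and these lie within the spectral range of its block.

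Let $i\ge n/\ell^4$ be a boundary, and let $B^2\le D\le n/\varphi$. By (9) and Lemma 5(a), the shifts within distance $Dh_i$ of $\lambda_i$ contribute to $\Lambda_i$ the amount

$$\frac1\ell\sum_{B^2\le d\le D}\frac{q_{i-d}}d+o(1). \tag{21}$$

*The construction does not stop.* We show inductively that $\Lambda_i\ge\delta$ at every boundary. If $i\le n/\ell^3$, then (12) shows that the preliminary shifts alone give $\Lambda_i\ge cM/(\ell i)\ge c\ell$.

Otherwise, let $i^\circ$ be the last earlier boundary with $\Lambda_{i^\circ}\ge\Lambda_*/2$. Then $i^\circ\ge n/\ell^3-B$. Put $\tau=\Lambda_*/(4R)\le1/4$, and consider two cases.

Suppose that $i-i^\circ\ge n^\tau$. By Lemma 5(c), every intervening block except the first has mean $q_j$ at least $\Lambda_*/2$. Then (21) and (14) give

$$\Lambda_i\ge\Lambda_*\tau/2-o(1)>\delta.$$

Suppose instead that $i-i^\circ<n^\tau$. By (21), the shifts within $\varphi n^\tau h_{i^\circ}$ of $\lambda_{i^\circ}$ contribute at most $R\tau+o(1)=\Lambda_*/4+o(1)$ to $\Lambda_{i^\circ}$. Each other term of $\Lambda_{i^\circ}$ occurs in $\Lambda_i$, changed by a factor $1+o(1)$. Hence $\Lambda_i\ge\Lambda_*/4-o(1)>\delta$.

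The blocks therefore cover all but $O(n/\ell^5)$ stages. By Lemma 1, the uncovered stages cost $o(n)$.

*The upper bound.* Fix a small $\eta>0$. Put $x=\Lambda_*+2\eta$ and $X_i=\sum_{j\le i}(q_j-x)$. Let $i^+$ maximize $X$ over the boundaries in $[\eta n,(1-\eta)n]$.

Suppose that $i^+>\eta n+2n/\varphi$, and let $i$ be the preceding boundary. Since $X$ varies by $O(B)$ on a block, maximality gives

$$\sum_{1\le d\le D}q_{i-d}\ge xD-O(B)\qquad(D\le n/\varphi).$$

Summation by parts in (21) yields $\Lambda_i\ge x-o(1)\ge\Lambda_*+\eta$. By Lemma 5(b), $X_{i^+}<X_i$, which is a contradiction. So the maximum is attained within $2n/\varphi$ of $\eta n$, and

$$\sum_{\eta n<j\le(1-\eta)n}q_j\le(\Lambda_*+2\eta)(1-2\eta)n+o(n). \tag{22}$$

*The lower bound.* For $i\in[\eta n,(1-\eta)n]$, the shifts omitted from (21) at $D=n/\varphi$ contribute $o(1)$ to $\Lambda_i$. Indeed, those from blocks beyond index $\eta n/2$ contribute $O(L/\ell)$. The rest, including the preliminary shifts, number $O(n)$ and lie at a distance bounded away from zero. They contribute $O(1/\ell)$.

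Now take $x=\Lambda_*-2\eta$, and let $i^+$ minimize $X$. If $i^+>\eta n+2n/\varphi$, the same summation gives $\Lambda_i\le x+o(1)\le\Lambda_*-\eta$ at the preceding boundary. Lemma 5(c) then gives $X_{i^+}>X_i$, again a contradiction. Hence

$$\sum_{\eta n<j\le(1-\eta)n}q_j\ge(\Lambda_*-2\eta)(1-2\eta)n-o(n). \tag{23}$$

The other stages and the preliminary sweeps cost at most $2\eta Rn+o(n)$. Letting $n\to\infty$ and then $\eta\to0$ in (22) and (23) proves (7). ∎

*Proof of Theorem 2.* If $\nu$ is the point mass at $(1,1)$, then $\Phi(x)\le k$ exactly when $x\ge(\alpha-1)/(2\cdot3^k-1)$. Substituting this into (5) gives $1+\Lambda_*=c(\alpha)$. It remains to check (A1)–(A3). In the random cases it suffices to do so on events of probability tending to one.

(a) The eigenvalues and weights are

$$\lambda_j=2-2\cos\frac{\pi j}{n+1},\qquad w_j^0=\frac2{n+1}\sin^2\frac{\pi j}{n+1}.$$

The assumptions hold with $\gamma(t)=2-2\cos\pi t$, $\theta=1$ and $\beta=2$. On $\mathcal I$, both $s_j$ and $w_{j+1}^0/w_j^0$ tend uniformly to one.

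(b) Take $\gamma(t)=t$, $\theta=0$ and $\beta=1$. The weights are normalized independent $\chi_1^2$ variables, and they all exceed $n^{-4}$ with probability tending to one. Their logarithms before normalization have exponential moments. Since $B/\ell\to\infty$, a Chernoff bound and a union bound give the weight condition in (A3).

(c) The weights are normalized independent exponential variables [11], and are treated as in (b). Let $\gamma$ be the semicircle quantile function, so that $\theta=-1/3$. By [12], with probability tending to one,

$$|\lambda_j-\gamma(j/n)|\le\ell^{C\log\ell}\,n^{-2/3}\min(j,n+1-j)^{-1/3}\qquad\text{for all }j.$$

This gives (A1) and $\sigma_0<\lambda_1$.

The eigenvalues form a determinantal process with a Hermitian kernel and one-point density $O(n)$. By Hadamard's inequality, the correlation functions are bounded by products of one-point densities. The expected number of gaps below $n^{-\beta}$ is therefore $O(n^{2-\beta})$. This gives (A2) for $2<\beta<\alpha/2$.

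For (A3), restrict the process to $[\gamma(i/n),\gamma((i+B)/n)]$ and rescale by $h_i$. By rigidity, this window and the corresponding set of $B$ indices differ by $o(B/\ell^2)$ points. The rescaled kernel converges locally to the sine kernel, uniformly over windows in $\mathcal I$ [13].

For a continuous, compactly supported $f$, it follows that the sum of $f$ over pairs of consecutive gaps has expectation $B\int f\,d\nu+o(B)$. The sum of $\min(s^{-1/2},\ell^2)$ has expectation $O(B)$, because the rescaled two-point function is bounded.

Adding or removing one point changes either sum by $O(\ell^2)$. By [14], a 1-Lipschitz functional of such a process, with expected number of points $m$, deviates from its mean by at least $y$ with probability at most

$$5\exp\Bigl(-\frac{y^2}{16(y+2m)}\Bigr).$$

A deviation of $B/\ell$ in either sum thus has probability $O(\exp(-cB/\ell^6))=o(1/n)$. A union bound over the windows, and a diagonal argument over a countable dense family of functions $f$, establish (A3). ∎
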